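# Can Your Blockchain Add Fee Dimensions One at a Time?

Claude

*Autonomous unpublished manuscript*

## Abstract

Blockchains acquire new fee dimensions gradually, through a series of upgrades. We ask what it costs to make these upgrades backward compatible, so that every block that is valid before an upgrade is still valid after it. We use the model of Lavee, Nisan, Pai and Resnick, in which resource costs are fixed and additive. For every $k\le K$ we compare the chain's $k$-dimensional gas measure with the best one designed from scratch. In the worst case over systems, the best sequence of upgrades loses an extra factor of $\Theta(\sqrt{K/\log K})$ in guaranteed capacity. If the chain launches with the optimal single-dimensional measure, the factor grows to $\Theta(K/\log K)$. Against the weaker benchmark of the best partition of the resources, it is $\Theta(K^{1/4})$, and exactly $\sqrt2$ for $K=3$. The designer can also pay in dimensions. One sequence of upgrades matches the best $k$-part partition with $k^4$ dimensions for every $k$, and the exponent 4 is optimal. Staying within a factor of two of the best general measures takes $2^{\Theta(k)}$ dimensions in the worst case. The lower bounds are unconditional, and the upper bounds are existence results.

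## 1 Introduction and Motivation

A block consumes many resources, and a protocol meters only a few synthetic ones. Lavee, Nisan, Pai and Resnick [LNPR25] quantified the capacity that this wastes. They identified the loss of the best single gas measure with the reciprocal of the value of a zero-sum game. They also proposed two ways to reduce it using $k$ dimensions: partitioning the resources, and factorizing the matrix of resource costs.

Their designer chooses $k$ once, but real chains move in stages. Ethereum began with gas and later added blobs, and its roadmap goes on to separate state and data from execution [WSLV26]. Between upgrades, applications come to rely on the limits in force. It is therefore attractive to promise that an upgrade never takes anything away: whatever fits in a block today will fit tomorrow.

This promise has a cost. Consider six resources, each consumed by its own operation, and suppose that each dimension meters a group of resources. The loss is then the size of the largest group. The best two groups have sizes $3+3$, and the best three have sizes $2+2+2$. The second grouping does not refine the first, so a designer who only splits groups must choose when to be suboptimal (Table 1).

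| | One dimension | Two dimensions | Three dimensions |
|---|---|---|---|
| Redesign each time | $6$ | $3+3$ | $2+2+2$ |
| Favor the first upgrade | $6$ | $3+3$ | $3+2+1$ |
| Favor the second upgrade | $6$ | $4+2$ | $2+2+2$ |

*Table 1: Group sizes for six independent resources. The two compatible plans exceed the optimal loss by factors of $3/2$ and $4/3$.*

How large can this conflict be? We allow any linear gas measures, and we give the designer full knowledge of the system and unlimited computation. Over a horizon of $K$ dimensions, the worst-case factor is $\Theta(\sqrt{K/\log K})$ against the best measures and $\Theta(K^{1/4})$ against the best partitions. Reaching the first bound can require a deliberately wasteful launch: starting from the optimal single gas measure squares it.

Work on multidimensional fees has studied price updates and welfare for given dimensions [DECA23, ADM24], and has compared one price with several [KKPZ25, WSLV26]. We know of no earlier analysis of compatibility between successive gas measures. The closest question comes from hierarchical clustering, where nested solutions compete with the optimum for every $k$ [DL05, LNRW06]. For the radius and diameter objectives that price is a constant, determined exactly in [AR22]. For gas measures it grows polynomially.

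## 2 Model

We follow [LNPR25], with all capacities normalized to 1. A *system* is a nonnegative matrix $W=(w_{ij})$, where $w_{ij}$ is the amount of resource $j$ used by operation $i$. Every operation uses some resource, and $w_j$ denotes the column of resource $j$. A *block* is a nonnegative real vector $x$ of operation counts. The *feasible* blocks are
$$P=\{x\ge0:\ w_j\cdot x\le1\text{ for all }j\}.$$
Inequalities, minima and maxima of vectors are taken coordinatewise.

**Definition 1.** A *meter* is a nonnegative vector $a$ of charges, one per operation. A *$k$-dimensional gas measure* is a list $A$ of at most $k$ meters. Write $A(x)=\max_{a\in A}a\cdot x$, and call $x$ *valid* if $A(x)\le1$. The measure *represents* $W$ if every valid block is feasible. The *losses* of a meter and of a measure are
$$L(a)=\max_{x\in P}a\cdot x,\qquad L(A)=\max_{a\in A}L(a).$$

Thus $L(A)$ is the approximation factor of [LNPR25]: all limits must be multiplied by $L(A)$ to admit every feasible block. On meters, $L$ is monotone, subadditive and positively homogeneous.

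Let $\alpha_k$ be the least loss of a $k$-dimensional measure representing $W$. It is attained, by compactness. A partition of the resources gives a representing measure with one meter $\max_{j\in G}w_j$ for each group $G$. Let $\pi_k\ge\alpha_k$ be the least loss of a partition into at most $k$ groups. The minimal single gas measure is $g=\max_jw_j$, so $\alpha_1=\pi_1=L(g)$.

To *merge* several meters is to replace them by their maximum. Merging preserves representation, and the new meter's loss is at most the sum of the old losses. This gives the following.

**Observation 1.** For all $k$ and $\ell$, we have $\alpha_k\le\lceil\ell/k\rceil\alpha_\ell$ and $\pi_k\le\lceil\ell/k\rceil\pi_\ell$.

We now formalize the promise of compatibility.

**Definition 2.** An *upgrade path* is a sequence $A_1,A_2,\dots$ in which $A_k$ is a $k$-dimensional measure representing $W$, and every block valid under $A_k$ is valid under $A_{k+1}$.

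It is a *splitting path* if each step either changes nothing or replaces one meter by two whose maximum is the old meter. It is a *partition path* if its measures come from partitions of the resources and each step splits at most one group in two.

A general upgrade may rewrite every meter. A splitting upgrade touches one meter and raises no charge. All our upper bounds use splitting paths, and all our lower bounds hold for general upgrade paths.

## 3 Results

A chain may stay at any stage for a long time, so we judge a path by its worst stage.

**Definition 3.** The *price of backward compatibility* for horizon $K$ is
$$\rho(K)=\sup_W\ \inf_{\text{upgrade paths}}\ \max_{k\le K}\frac{L(A_k)}{\alpha_k}.$$
We write $\rho_{\rm part}(K)$ for the same quantity with $\pi_k$ in place of $\alpha_k$.

By Observation 1, keeping $g$ forever gives $\rho(K)\le K$. It is better to merge an optimal measure with about $\sqrt K$ dimensions into one meter and then undo the merges, which gives $O(\sqrt K)$. The true answer is slightly smaller. All proofs are in Appendix A.2.

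**Theorem 1.** $\rho(K)=\Theta(\sqrt{K/\log K})$. The upper bound is achieved by splitting paths. The lower bound holds even if only stages $1$ and $K$ are compared with their optima.

The source of the lower bound is overcharging. A good multidimensional measure may charge operation $i$ much more than $g_i$ on one meter. Its loss stays small because each meter counts only a small share of the operations. On an upgrade path, however, no later meter can charge an operation more than the launch meter did. The designer must either overcharge at launch or give up such measures.

For the upper bound, we start from an optimal measure with about $\sqrt{K\log K}$ dimensions. We form new meters by averaging small sets of its meters and capping each average at a multiple of $g$. The smaller the set, the lower the cap. The caps keep the loss under control when the new meters are merged to form the early stages.

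## 4 Partitions and Extra Dimensions

The designer can relax the goal in two ways: compete only with partitions, or use more dimensions than the benchmark. Table 2 collects the answers.

| Benchmark | Price with equally many dimensions | Dimensions needed to stay within a factor of 2 for every $k$ |
|---|---|---|
| Best partition, $\pi_k$ | $\Theta(K^{1/4})$ | $k^4$, and no smaller exponent |
| Best measure, $\alpha_k$ | $\Theta(\sqrt{K/\log K})$ | $2^{\Theta(k)}$ |

*Table 2: The cost of backward compatibility, in the worst case over systems.*

### 4.1 A Partitional Approach

Two partitions have a common refinement that is at least as good as both, although their numbers of groups multiply. Using this operation at most once is optimal up to a constant factor.

**Theorem 2.** For every $K$,
$$\left\lfloor (K/4)^{1/4}\right\rfloor\le\rho_{\rm part}(K)\le4K^{1/4}.$$
The upper bound is achieved by partition paths.

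With spare dimensions we can refine repeatedly. The logarithms of the numbers of groups then add up like the bids in the online bidding problem, whose optimal deterministic ratio is 4. Chrobak, Kenyon, Noga and Young [CKNY08] used this problem, and a product construction, to show that incremental medians need a *factor* of 4 more facilities. We adapt their argument, and the 4 becomes an exponent.

**Theorem 3.** Every system has a partition path with $L(A_{k^4})\le\pi_k$ for all $k$. For every $1\le p<4$ and $C\ge1$, there is a system in which no upgrade path satisfies $L(A_{\lfloor Ck^p\rfloor})\le C\pi_k$ for all $k$.

### 4.2 A Factorization Approach

Every representing measure arises from a factorization of the kind considered in [LNPR25] (see fact F1 in the appendix). Factorizations have no comparably cheap common refinement, and matching them takes far more dimensions.

**Theorem 4.** Every system has a partition path with $L(A_{2^{12k}})\le2\alpha_k$ for all $k$. For every $C\ge1$ and $k\ge8C$, there is a system in which any upgrade path with $L(A_1)\le C\alpha_1$ and $L(A_N)\le C\alpha_k$ has
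$$N\ge e^{k/(64C^2)}.$$

The same arguments settle the case of a designer who launches with the minimal gas measure and only then plans for upgrades.

**Corollary 5.** If paths are required to start with $A_1=(g)$, the price of backward compatibility is $\Theta(K/\log K)$.

In the worst case, such a designer's guarantee is only a logarithmic factor better than the guarantee for never upgrading.

## 5 Practical Bounds

The asymptotic lower bounds use large systems, and they say little about a chain with a handful of dimensions. We give two bounds that apply at small scale and then discuss the assumptions.

### 5.1 Few Dimensions or Dedicated Operations

**Observation 2.** $\rho_{\rm part}(3)=\sqrt2$.

To attain this bound, it is enough to compare two plans. One adopts the best two-group partition and keeps it. The other aims at the best three-group partition and merges two of its groups in the meantime.

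**Observation 3.** If every resource has an operation that uses that resource and no other, some partition path has $L(A_k)\le2\alpha_k$ for all $k$.

### 5.2 Using Distributional Information

Following a suggestion of [LNPR25], one may require safety for all blocks but evaluate the loss only on plausible ones. In the definition of $L$, replace $P$ by a compact set $X\subseteq P$ in which every operation occurs. The upper bounds of Theorems 1–4 remain true, since they use only monotonicity, subadditivity and homogeneity of $L$.

Observation 3 does not carry over. The lower-bound argument for Theorem 2 applies directly when $W$ is an identity matrix and $X$ is the set in Lemma 3 below. Thus even independent resources can have price $\Omega(K^{1/4})$ under a restricted workload.

### 5.3 Modeling Assumptions

We keep the operations and capacities fixed along the path, and we allow fractional blocks. Compatibility concerns which blocks are valid; it makes no promise about equilibrium fees. Real upgrades sometimes raise charges, and our lower bounds show how much that freedom can be worth.

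Our paths are built from optimal measures, and we do not claim that they can be found efficiently. Finding an optimal partition is already NP-hard [LNPR25]. Finally, the hard systems for Theorems 1 and 4 and Corollary 5 have superpolynomially many resources. We do not determine the price as a function of the number of resources.

## A Appendix

### A.1 Basic Facts and Three Constructions

By homogeneity, $A$ represents $W$ exactly when $A(x)\ge w_j\cdot x$ for all $j$ and all $x\ge0$. Likewise, compatibility means that $A_k(x)\ge A_{k+1}(x)$ for all $x\ge0$. In particular, losses never increase along a path. We use three further facts.

**F1.** A vector $v$ satisfies $v\cdot x\le A(x)$ for all $x\ge0$ if and only if $v$ is at most some convex combination of the meters of $A$. This is the minimax theorem for the payoffs $a_i-v_i$.

**F2.** Let $M$ be a representing measure, such as the list of columns of $W$. A partition of $M$ gives a measure by merging each part. Any chain of successively finer partitions can be traversed from the one-part partition by splitting one part at a time. This gives a splitting path that reaches each partition at the stage equal to its number of nonempty parts.

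If $k'$ is the largest power of two not exceeding $k$, then $\alpha_{k'}\le2\alpha_k$ and $\pi_{k'}\le2\pi_k$. So, at the cost of a factor of 2, it suffices to specify a chain with a partition into at most $k$ parts for each power of two $k\le K$.

**F3.** Let $M$ have $\ell$ meters, padding with zeros if necessary, and let $k,\ell$ be powers of two. For $k\le\ell$, let $M[k]$ be the partition of $M$ into $k$ consecutive runs of equal length. Its loss is at most $(\ell/k)L(M)$. For $k>\ell$, put $M[k]=M[\ell]$. These partitions form a chain.

The first construction gives the new meters for Theorem 1. Replacing mixtures by averages over small sets is familiar from [Alt94], and listing the subsets of short windows is the device of [ADKF70]. Here we need exact domination by capped averages.

**Lemma 1.** Let $q=2^h\ge2$, let $t\ge q^2$ be a power of two, and put $s=tq$. Suppose that $a_1,\dots,a_s$ represent $W$. For $0\le d\le h$, cut $[s]$ into $t/4^d$ consecutive *windows* of length $4^dq$. A *level-$d$ set* is a subset of size $q/2^d$ of one such window. For a level-$d$ set $S$, put
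$$\bar a_S=\frac1{|S|}\sum_{c\in S}a_c,\qquad m_S=\min\left(\frac{t}{2^d}\,g,\ \bar a_S\right).$$
There are at most $2t8^q$ sets over all levels, and the meters $6m_S$ represent $W$.

**Proof.** Each level-$d$ window contains
$$\binom{4^dq}{q/2^d}\le(e8^d)^{q/2^d}\le8^{(d+1)q/2^d}\le8^q$$
level-$d$ sets. There are fewer than $2t$ windows in all, which gives the count.

Fix a column $w$ of $W$. By F1, $w\le\sum_c\lambda_ca_c$ for a probability vector $\lambda$. Assign each index $c$ to a class:

- class $0$ if $\lambda_c\le1/s$;
- class $d$, for $0<d<h$, if $4^{d-1}/s<\lambda_c\le4^d/s$;
- class $h$ if $\lambda_c>4^{h-1}/s$.

Let $n_d$ be the size of class $d$ and $\Lambda_d$ its total $\lambda$-weight. We choose sets $S$ and weights $\nu_S$ as follows.

At level $0$, take all $t$ windows, each with weight $1/t$. Their total weight is 1, and each index receives the coefficient $\nu_S/|S|=1/s$.

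At a level $0<d<h$, cover the class-$d$ indices in each window by as few level-$d$ sets as possible. Give each set weight $2^d/t$, so that $\nu_S/|S|=4^d/s$. The total weight at this level is at most
$$\left(\frac{2^dn_d}{q}+\frac t{4^d}\right)\frac{2^d}{t}\le4\Lambda_d+2^{-d}.$$

At level $h$, take $\{c\}$ for each class-$h$ index $c$, with weight $4\lambda_c>4^h/s=2^h/t$. Their total weight is $4\Lambda_h$.

Altogether $\sum_S\nu_S\le6$ and $\sum_S\nu_S\bar a_S\ge\sum_c\lambda_ca_c\ge w$. Every chosen level-$d$ set has $\nu_S\ge2^d/t$. Since also $g\ge w$,
$$\sum_S\nu_Sm_S\ \ge\ \sum_S\min(g,\nu_S\bar a_S)\ \ge\ \min\Big(g,\sum_S\nu_S\bar a_S\Big)\ \ge\ w.$$
Hence $w\cdot x\le\max_S6m_S\cdot x$ for every block $x$. ∎

The second construction is the budget set of robust optimization. Ben-Tal, El Housni and Goyal [BEG18] showed that it resists domination by polynomially many points. We need a bound that also accounts for the cap imposed by the launch meter.

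**Lemma 2.** For positive integers $s$ and $K$, consider the system with $sK$ operations whose columns are the indicator vectors of all $s$-element sets of operations. Then $\alpha_1\le K$ and $\alpha_K\le s$. Any upgrade path with $L(A_N)\le K/8$ satisfies
$$\ln N\ge\frac{sK}{4L(A_1)}.$$

**Proof.** Split the operations into sets $T_1,\dots,T_K$ of size $s$. Each $\mathbf 1_{T_r}$ is a column and so has loss at most 1. Their sum is $g$, so $\alpha_1\le K$. Every column satisfies
$$\mathbf 1_T\le\sum_r\frac{|T\cap T_r|}{s}\,\big(s\mathbf 1_{T_r}\big).$$
By F1 the meters $s\mathbf 1_{T_r}$ represent $W$, so $\alpha_K\le s$.

The block with all coordinates $1/s$ is feasible. Hence the average charge of any meter $a$ is at most $L(a)/K$. Let $u$ be the meter of $A_1$, and put $R=L(u)/K$. By Markov's inequality, $G=\{i:u_i\le2R\}$ contains at least half of the operations. Each $a\in A_N$ satisfies $a\le u$, by compatibility. So on $G$ its charges are at most $2R$, and their average is at most $2L(a)/K\le1/4$.

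Draw $s$ operations independently and uniformly from $G$, and let $x$ be the vector of counts. Since $e^z\le1+2z$ on $[0,1]$,
$$\mathbb E\,e^{a\cdot x/(2R)}\le\left(1+\frac1{4R}\right)^s\le e^{s/(4R)},\qquad\text{so}\qquad\Pr[a\cdot x\ge s]\le e^{-s/(4R)}.$$
Some column contains all the drawn operations, so $A_N(x)\ge s$ always. A union bound over the meters gives $1\le Ne^{-s/(4R)}$. ∎

The third construction builds a system whose good partitions cut across one another. Given positive integers $K_1,\dots,K_h$, call the elements of $\Omega=[K_1]\times\dots\times[K_h]$ *cells*. Given positive reals $c_1,\dots,c_h$ with $c_h=1$, define
$$X=\Big\{x\in\mathbb R_{\ge0}^\Omega:\ \sum_{\omega:\,\omega_j=v}x_\omega\le c_j\text{ for all }j\in[h],\ v\in[K_j]\Big\}.$$
For a list $B$ of meters on $\Omega$, write $L_X(B)=\max_{x\in X}B(x)$.

**Lemma 3.** For every $N$ and $\epsilon>0$, there are a system and a positive integer $D$ with the following properties.

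1. $\pi_{K_j}\le(1+\epsilon)Dc_j$ for every $j$.
2. Every upgrade path yields lists $B_1,\dots,B_N$ of meters on $\Omega$ such that $|B_k|\le k$, $L_X(B_k)\le L(A_k)/D$, and $B_1(x)\ge\dots\ge B_N(x)\ge\max_\omega x_\omega$ for all $x\ge0$.

**Proof.** The operations form $N^2D$ copies of $\Omega$, called *layers*. Each operation uses one unit of a private resource of capacity 1. For every pair $(j,v)$ there is also a shared resource, of capacity $Dc_j$ before normalization. Each operation with $\omega_j=v$, in any layer, uses one unit of it.

Group the private resources by the value of $\omega_j$. The shared constraints bound each group's loss by $Dc_j$. Adding all shared resources to one group raises its loss by at most $K_1+\dots+K_h$. This proves the first property for large $D$.

Now fix a path. Call a layer *bad* for a meter $a$ if some $x\in X$, placed on that layer, is charged more than $L(a)/D$. A sum of $D$ vectors from $X$ placed on distinct layers is feasible: it respects the shared capacities, and each coordinate is at most $c_h=1$. So each meter has fewer than $D$ bad layers.

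There are at most $N^2$ meters in $A_1,\dots,A_N$, so some layer is bad for none of them. Let $B_k$ be the restriction of $A_k$ to that layer. Then $L_X(B_k)\le L(A_k)/D$. The chain of inequalities follows from compatibility and from the private resources. ∎

### A.2 Proofs

**Proof of Theorem 1.** *Lower bound.* Apply Lemma 2 with $N=K\ge2$ and $s=\lceil\sqrt{K\ln K}\rceil$. Every path satisfies
$$\frac{L(A_K)}{\alpha_K}>\frac K{8s}\qquad\text{or}\qquad\frac{L(A_1)}{\alpha_1}\ge\frac s{4\ln K}.$$
Both bounds are $\Omega(\sqrt{K/\log K})$.

*Upper bound.* We may assume that $K$ is large. Let $q$ be the largest power of two not exceeding $\frac1{12}\log_2K$. Let $t$ be the least power of two with $t^2q\ge K$. Then $t=O(\sqrt{K/\log K})$. Since $8^q\le K^{1/4}$, for large $K$ we have
$$q\ge2,\qquad t\ge2q^38^q.\tag{1}$$
Enlarge the horizon to $K=t^2q$, and put $s=tq$ and $\beta=t\alpha_K$. Observation 1 gives
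$$\alpha_s\le\beta,\qquad\beta\le t\alpha_k,\qquad\alpha_1/k\le\alpha_k\qquad(k\le K).$$
We construct a chain with loss at most $12t\alpha_k$ at every power of two $k\le K$. By F2, this gives a splitting path with ratio at most $24t$.

Suppose first that some power of two $\ell\le K$ has $\alpha_\ell\le\min(\beta,t\alpha_1/\ell)$. Let $M$ be an optimal $\ell$-dimensional measure, and use the chain $M[k]$. For $k\le\ell$ its loss is at most $\ell\alpha_\ell/k\le t\alpha_1/k\le t\alpha_k$. For $k>\ell$ its loss is $\alpha_\ell\le\beta\le t\alpha_k$.

We may therefore assume that
$$\alpha_k>\min(\beta,\ t\alpha_1/k)\quad\text{for every power of two }k\le K.\tag{2}$$
For $k\le t$ we have $t\alpha_1/k\ge\alpha_k$, so (2) forces $\alpha_k>\beta$. In particular, $\alpha_1>\beta$.

Apply Lemma 1 to an optimal $s$-dimensional measure $a_1,\dots,a_s$. We partition the meters $6m_S$ differently in three ranges of $k$. Put $b=t/q^2$, $N=2t8^q$ and $\gamma=\alpha_1/\beta$.

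*Range $k\le b$.* Cut $[s]$ into $k$ equal intervals. Their length is a power of two that is at least $q^3$, so each window lies inside one interval. Group the meters by the interval $U$ that contains $S$, and write $a_U=\sum_{c\in U}a_c$.

Consider a level-$d$ set $S\subseteq U$. If $2^d\ge\gamma$, then $m_S\le(t/\gamma)g$. Otherwise $m_S\le\bar a_S\le(\gamma/q)a_U$. The merged meter of the group is therefore at most $6\big((t/\gamma)g+(\gamma/q)a_U\big)$. Its loss is at most
$$6\left(\frac t\gamma\,\alpha_1+\frac\gamma q\cdot\frac sk\,\beta\right)=6t\left(\beta+\frac{\alpha_1}k\right)\le12t\alpha_k.$$

*Range $b<k<N$.* Keep the partition used for $k=b$. Its intervals have length $q^3$, and $m_S\le a_U$ whenever $S\subseteq U$. Its loss is therefore at most $6q^3\beta$. By (2) and $\alpha_1>\beta$, we have $\alpha_k>\beta/(2\cdot8^q)$. By (1), the loss is at most $12q^38^q\alpha_k\le6t\alpha_k$.

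*Range $k\ge N$.* Put each meter in its own part. Since $m_S\le\bar a_S$, the loss is at most $6\beta\le6t\alpha_k$.

These partitions are successively finer and have at most $k$ parts, as required. ∎

**Proof of Theorem 2.** *Upper bound.* Let $R$ be the least power of two with $R^4\ge K$, so that $R<2K^{1/4}$. Enlarge the horizon to $K=R^4$. By F2, it suffices to find a chain of resource partitions with loss at most $R\pi_k$ at powers of two $k\le K$.

Let $\mathcal P_\ell$ be an optimal partition into at most $\ell$ groups. Let $\mathcal P_\ell[k]$ be the result of merging its groups as in F3. For $k\le R$, every partition has loss at most $\pi_1\le R\pi_k$, so only $k>R$ needs checking.

If $\pi_R>R^2\pi_K$, use the chain $\mathcal P_K[k]$. For $k>R$, its loss is at most
$$R^4\pi_K/k<R^2\pi_R/k\le R\pi_k.$$

Otherwise, let $\ell$ be the least power of two with $\pi_\ell\le R\pi_K$. Use $\mathcal P_R[k]$ for $k\le R$. For $k>R$, use the common refinement of $\mathcal P_R$ and $\mathcal P_\ell[k/R]$, which has at most $k$ groups. There are three cases.

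- If $k<\ell$, the loss is at most $\pi_R\le R^2\pi_K<R\pi_k$.
- If $\ell\le k\le R\ell$, it is at most $(R\ell/k)\pi_\ell\le R\pi_k$, by Observation 1.
- If $k>R\ell$, it is at most $\pi_\ell\le R\pi_K\le R\pi_k$.

*Lower bound.* Let $r\ge1$ be an integer with $4r^4\le K$. Apply Lemma 3 with
$$K_1=2r^2,\qquad K_2=N=4r^4,\qquad c_1=r,\qquad c_2=1.$$
View $\Omega$ as a grid with $K_1$ rows and $K_2$ columns. Then $X$ bounds row sums by $r$ and column sums by 1. We show that $L_X(B_{K_2})\ge r$ or $L_X(B_{K_1})\ge r^2$. Either inequality gives a ratio of at least $r/(1+\epsilon)$, and $\epsilon$ is arbitrary.

Assume that $L_X(B_{K_2})<r$. Color each cell by a meter of $B_{K_2}$ that charges it at least 1. No color occurs in $r$ columns, because one unit on each of $r$ cells in distinct columns is a vector in $X$. There are at most $K_2$ colors, so the average column contains fewer than $r$ colors. Hence at least $2r^4$ columns contain at most $2r$ colors each.

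Each such column $v$ has $r$ cells of one color. Let $x^v$ place $1/r$ on each of them. Then
$$B_{K_1}(x^v)\ge B_{K_2}(x^v)\ge1.$$
Since $B_{K_1}$ has at most $2r^2$ meters, one of them charges at least 1 to each of $r^2$ different vectors $x^v$. The sum of these vectors has column sums at most 1 and row sums at most $r^2/r=r$. It lies in $X$, so $L_X(B_{K_1})\ge r^2$. ∎

**Proof of Theorem 3.** *Upper bound.* Put $k_j=2^{2^j}$ for $j\ge0$. Let $\mathcal Q_j$ be the common refinement of $\mathcal P_{k_0},\dots,\mathcal P_{k_j}$. It has fewer than $k_j^2$ groups and loss at most $\pi_{k_j}$. Traverse this chain as in F2. For $k\ge2$, the least $k_j\ge k$ satisfies $k_j\le k^2$, so the path reaches $\mathcal Q_j$ by stage $k^4$. For $k=1$, the path starts with $g$.

*Lower bound.* We use the lower bound for deterministic online bidding [CKNY08, Theorem 4(b)] in the following form. For every $p<4$, there is an $h$ for which no integers $0=b_0<b_1<\dots<b_m=h$ satisfy
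$$b_1+\dots+b_{n+1}\le p(b_n+1)\qquad\text{for all }0\le n<m.\tag{3}$$

Fix this $h$. Put $\delta=h^{-h}$ and $\theta=3C/\delta$, and let $z$ be a large integer. Apply Lemma 3 with $\epsilon=1$ and
$$K_j=z^j,\qquad c_j=\theta^{h-j},\qquad N_j=\lfloor Cz^{pj}\rfloor,\qquad N=N_h.$$
Suppose that a path as in the statement exists. Write $B^i=B_{N_i}$ for $i\in[h]$. Then $L_X(B^i)\le2Cc_i$.

By linear programming duality, each $a\in B^i$ has nonnegative functions $y^a_j$ on $[K_j]$ with
$$a(\omega)\le\sum_jy^a_j(\omega_j),\qquad\sum_jc_j\|y^a_j\|_1\le2Cc_i.$$
Thus $\|y^a_j\|_1\le\mu:=2Cc_1$ for every $j$, and $\|y^a_j\|_1\le2C/\theta<\delta$ for $j<i$.

To each $a\in B^i$ we attach functions $a^\tau$ on $\Omega$, indexed by words $\tau\in[h]^i$. For $i=1$, put $a^j(\omega)=y^a_j(\omega_j)$. For $i>1$, F1 gives a convex combination with $a\le\sum_{f\in B^{i-1}}\lambda_ff$. For $\tau\in[h]^{i-1}$ and $j\in[h]$, put
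$$a^{\tau j}(\omega)=\min\Big(y^a_j(\omega_j),\ \sum_f\lambda_ff^\tau(\omega)\Big).$$
The following properties hold by induction on $i$.

1. $a\le\sum_\tau a^\tau$. This uses $\min(\sum_ju_j,\sum_\tau v_\tau)\le\sum_{j,\tau}\min(u_j,v_\tau)$ for nonnegative numbers.
2. For each letter $j$ of $\tau$, the function $a^\tau$ is at most some nonnegative function of $\omega_j$ alone whose values on $[K_j]$ sum to at most $\mu$. Convex combinations preserve this property.
3. If $a\in B^i$ and $a^{\tau j}(\omega)\ge\delta$, then $j\ge i$. If also $i>1$, then $f^\tau(\omega)\ge\delta$ for some $f\in B^{i-1}$.

Every cell $\omega$ is charged at least 1 by some $a\in B^h$. By property 1, $a^\tau(\omega)\ge\delta$ for one of the $h^h$ words $\tau$. So a single word $j_1\cdots j_h$ serves at least a $\delta$ fraction of the cells. By property 3, $j_i\ge i$ for every $i$. Moreover, for every $i$, each of these cells satisfies $a^{j_1\cdots j_i}(\omega)\ge\delta$ for some $a\in B^i$.

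Let $\sigma_i$ be the sum of the distinct values among $j_1,\dots,j_i$. Fix $a\in B^i$. By property 2, the inequality $a^{j_1\cdots j_i}(\omega)\ge\delta$ confines each coordinate $\omega_{j_1},\dots,\omega_{j_i}$ to at most $\mu/\delta$ values. It therefore holds on at most a $(\mu/\delta)^hz^{-\sigma_i}$ fraction of the cells. Summing over $a\in B^i$ gives
$$\delta\le C(\mu/\delta)^h\,z^{pi-\sigma_i}.$$
The exponent lies in a finite set that does not depend on $z$, and neither $\mu$ nor $\delta$ depends on $z$. For large $z$, it follows that $\sigma_i\le pi$ for every $i$.

Finally, set $b_0=0$ and $b_{n+1}=j_{b_n+1}$ as long as $b_n<h$. Since $j_i\ge i$, this sequence increases strictly and ends at $h$. Its terms satisfy
$$b_1+\dots+b_{n+1}\le\sigma_{b_n+1}\le p(b_n+1).$$
This is (3), contradicting the choice of $h$. ∎

**Proof of Theorem 4.** Let $a_1,\dots,a_k$ be an optimal measure. For each resource $j$, use F1 to choose a probability vector $\lambda$ with $w_j\le\sum_c\lambda_ca_c$. Group the resources by the integer vector $z_c=\lceil k\lambda_c\rceil$. Its entries sum to at most $2k$, so there are at most $\binom{3k}k\le8^k$ groups. The meter of a group is at most $\sum_c(z_c/k)a_c$. Hence $\pi_{8^k}\le2\alpha_k$, and the path of Theorem 3 gives the upper bound.

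For the lower bound, apply Lemma 2 with $K=k$ and $s=\lfloor k/(8C)\rfloor\ge k/(16C)$. The hypotheses give $L(A_N)\le Cs\le k/8$ and $L(A_1)\le Ck$. Therefore $\ln N\ge s/(4C)\ge k/(64C^2)$. ∎

**Proof of Corollary 5.** The partition path of Theorem 4 starts with $g$. For $k\ge2^{12}$, put $k'=\lfloor\frac1{12}\log_2k\rfloor$. Then
$$L(A_k)\le2\alpha_{k'}\le2\lceil k/k'\rceil\alpha_k=O(k/\log k)\,\alpha_k.$$
For smaller $k$, the ratio is at most $k<2^{12}$.

Conversely, apply Lemma 2 with $N=K$ and $s=\lfloor4\ln K\rfloor+1$. If $A_1=(g)$, then $L(A_1)\le K$, so $sK/(4L(A_1))>\ln K$. Hence $L(A_K)>K/8$, while $\alpha_K\le s$. ∎

**Proof of Observation 2.** The two plans in Section 5.1 have ratios at most $\pi_2/\pi_3$ and $2\pi_3/\pi_2$. One of these is at most $\sqrt2$.

For the lower bound, apply Lemma 3 with $K_1=2$, $K_2=N=3$, $c_1=\sqrt2$ and $c_2=1$. It suffices to show that $L_X(B_3)<\sqrt2$ implies $L_X(B_2)\ge2$. Color the cells as in the proof of Theorem 2. No color occurs in two columns, since placing $1/\sqrt2$ on each of two cells in distinct columns gives a vector in $X$. There are at most three colors, so each column is monochromatic.

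Let $x^v$ place $1/2$ on both cells of column $v$. Then $B_2(x^v)\ge B_3(x^v)\ge1$. One meter of $B_2$ charges at least 1 to two of these three vectors, and their sum lies in $X$. ∎

**Proof of Observation 3.** Let there be $n$ resources. For each resource $j$, let $x^j$ be a block that exhausts $j$ and uses nothing else. Any representing measure has $A(x^j)\ge1$. If it has at most $k$ meters, one of them charges at least 1 to $\lceil n/k\rceil$ of these blocks. Their sum is feasible, so $\alpha_k\ge\lceil n/k\rceil$.

Now halve the groups of resources repeatedly. At each power of two $k$, every group has size at most $\lceil n/k\rceil$, and hence loss at most $\lceil n/k\rceil$. Apply F2. ∎
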